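\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}
\usepackage{xspace}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}{Problem}

\newcommand{\sps}{\texttt{SPS}\xspace}
\newcommand{\rsrp}{\texttt{RSR++}\xspace}

\title{A Block-Free Proof of the Logarithmic Speedup\\
for Inference in Binary and Ternary Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural network with binary or ternary weights spends much of its inference time multiplying real vectors by fixed matrices. Dehghankar, Erfanian, and Asudeh show that an $n\times n$ matrix of this kind can be turned, in $O(n^2)$ time, into an index of $O(n^2/\log n)$ words that answers each product in $O(n^2/\log n)$ time. Their proof, like the classical proofs of this bound, cuts the matrix into blocks of logarithmic size and balances two different routines against each other.

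We prove the same guarantees with no blocks, no parameter, and a single routine. The standard algorithm, with its terms added pairwise, performs only $O(n^2/\log n)$ \emph{different} additions, so it is enough not to repeat them. This follows from a one-line induction: at most $9^{n/t}$ different additions occur at node $t$ of the summation tree.
\end{abstract}

\section{Introduction}

Restricting weights to $\{-1,0,1\}$ is an established way to make large language models cheaper to run \citep{ma2024}. A linear layer then needs only additions and subtractions, but it still needs about $n^2$ of them for an $n\times n$ weight matrix.

Because the weights are known in advance, part of this work can be avoided. The main result of \citet[Theorems 3.6 and 4.4]{dea2024}, obtained with their algorithm \rsrp, is that $O(n^2)$ preprocessing brings both the storage and the time per product down to $O(n^2/\log n)$. The bound also follows from the Mailman algorithm \citep{liberty2009}. The simplest earlier proof that we know is the strip argument of \citet{lupanov1956} and the Four Russians \citep{arlazarov1970}.\footnote{Appendix~\ref{sec:related} reproduces that argument for comparison and reviews other related work.}

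These proofs have a common plan. They choose a block size $k$ and partition the matrix. They give one routine for the patterns of length $k$, and a second routine that connects the patterns to the actual rows or columns. Finally, they check that the two routines together produce the product, and they tune $k$ to balance the costs.

This paper replaces that plan with one observation: \emph{if every output is computed by the same balanced tree of additions, almost all of the additions are repeats.} Our algorithm is the standard one with the repeats removed. It treats all internal nodes of the tree alike, and it works for every $n\ge 2$ without padding or rounding. The logarithm first appears when we estimate the sum $\sum_{t<n}\min\{n,9^{n/t}\}$.

Removing repeated subexpressions is an old idea \citep{ershov1958}, and it is known in data compression that balanced trees over a small alphabet have few distinct subtrees \citep{kieffer2000,ganardi2017}. Our contribution is the direct proof that these ideas yield for the present problem. It invokes no earlier result.

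\subsection{Paper Organization and Summary of Contribution}

\begin{itemize}[leftmargin=*,itemsep=0pt]
\item Section~\ref{sec:prel}: We state the problem and write the standard algorithm as a recurrence.
\item Section~\ref{sec:preprocess}: We list the different additions of the recurrence in $O(n^2)$ time and show that there are $O(n^2/\log n)$ of them.
\item Section~\ref{sec:inference}: We execute the list, which gives the main theorem. Appendix~\ref{sec:discuss} assesses what has been simplified and treats rectangular and structured matrices.
\end{itemize}

\section{Preliminaries}\label{sec:prel}

\subsection{Notation}

Let $n\ge2$. Rows and columns are numbered from $0$, and $A[i,:]$ is row $i$ of $A$. We use the cost model implicit in \citet{dea2024}. A word holds an $O(\log n)$-bit integer or one real number, and memory accesses and integer operations take unit time. Real numbers are only copied, negated, and added, also in unit time.

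\subsection{Problem Formulation}

\begin{problem}[Vector-Ternary-Matrix Product]\label{prob:main}
Preprocess $A\in\{-1,0,1\}^{n\times n}$ so that $\vec v\cdot A$ can be computed exactly for any $\vec v\in\mathbb R^n$ supplied later.
\end{problem}

Binary matrices are a special case.

\subsection{Solution Overview}

The product is the sum of the rows $\vec v[i]\,A[i,:]$. We add them two at a time:
\begin{equation}\label{eq:tree}
\vec z_{n+i}=\vec v[i]\,A[i,:]\quad(0\le i<n),
\qquad
\vec z_t=\vec z_{2t}+\vec z_{2t+1}\quad(t=n-1,\dots,1).
\end{equation}
This is pairwise summation on a binary tree in the usual heap layout. The leaves are $n,\dots,2n-1$, and the parent of node $t>1$ is $\lfloor t/2\rfloor$. The root holds the sum of the leaves, so $\vec z_1=\vec v\cdot A$.

As written, each internal node performs $n$ additions, one per column. However, a leaf contains at most $3$ different values, so a parent of two leaves needs at most $9$ additions, and so on up the tree. We call the algorithm that skips the repeats \textbf{S}hared \textbf{P}airwise \textbf{S}ummation (\sps).

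\section{Preprocessing: Index Construction}\label{sec:preprocess}

\subsection{Naming the Additions}

To recognize repeats before $\vec v$ is known, we give each entry $\vec z_t[j]$ a name $C_t[j]$. Two additions at a node get the same name when their operands have the same names.

\begin{definition}[Names and Index]\label{def:names}
At the leaves, let $C_{n+i}=A[i,:]$. For $t=n-1,\dots,1$, let $P_t[1],\dots,P_t[d_t]$ be the distinct pairs among $(C_{2t}[j],C_{2t+1}[j])$, $0\le j<n$, and define $C_t[j]$ by
\begin{equation}\label{eq:names}
P_t\bigl[C_t[j]\bigr]=\bigl(C_{2t}[j],\,C_{2t+1}[j]\bigr).
\end{equation}
The \emph{index} of $A$ consists of the lists $P_1,\dots,P_{n-1}$ and the vector $C_1$.
\end{definition}

\begin{example}\label{ex:index}
For $n=4$, node $2$ joins the first two rows and node $3$ joins the last two:
\[
A=\begin{bmatrix}1&1&0&1\\-1&-1&1&-1\\0&1&1&0\\1&1&1&1\end{bmatrix}
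\quad\Longrightarrow\quad
\begin{array}{ll}
P_3=[(0,1),(1,1)], & C_3=(1,2,2,1),\\[1mm]
P_2=[(1,-1),(0,1)], & C_2=(1,1,2,1),\\[1mm]
P_1=[(1,1),(1,2),(2,2)], & C_1=(1,2,3,1).
\end{array}
\]
Seven of the twelve additions in~\eqref{eq:tree} remain.
\end{example}

\subsection{Preprocessing Algorithm}

Algorithm~\ref{alg:pre} carries out Definition~\ref{def:names}. An array $H$ remembers the pairs seen at the current node.

\begin{algorithm}[ht]
\caption{\texttt{Preprocess}$(A)$}\label{alg:pre}
\begin{algorithmic}[1]
\STATE $C_{n+i}\gets A[i,:]$ for $0\le i<n$;\quad $H[p]\gets0$ for $p\in\{-1,\dots,n\}^2$;\quad all $P_t$ are empty
\FOR{$t=n-1,\dots,1$}
  \FOR{$j=0,\dots,n-1$}
    \STATE $p\gets(C_{2t}[j],C_{2t+1}[j])$
    \STATE \textbf{if} $H[p]=0$ \textbf{then} append $p$ to $P_t$ and set $H[p]\gets|P_t|$
    \STATE $C_t[j]\gets H[p]$
  \ENDFOR
  \STATE $H[p]\gets0$ for $p\in P_t$
\ENDFOR
\STATE \textbf{return} $P_1,\dots,P_{n-1}$ and $C_1$
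\end{algorithmic}
\end{algorithm}

\subsubsection{Complexity Analysis}

Both the space and the inference time come from the following count.

\begin{lemma}\label{lem:count}
The total number of pairs, $D=d_1+\dots+d_{n-1}$, is at most $4n^2/\log_3 n+n^{3/2}$.
\end{lemma}

\begin{proof}
Put $d_t=3$ at the leaves, so that every $C_t$ takes at most $d_t$ values. We claim that $d_t\le 9^{n/t}$. This holds at a leaf because $t<2n$, and at the other nodes by downward induction:
\[
d_t\;\le\; d_{2t}\,d_{2t+1}\;\le\;9^{n/(2t)}\cdot 9^{n/(2t+1)}\;\le\;9^{n/t}.
\]
Hence $d_t>\sqrt n$ is possible only when $t<4n/\log_3 n$. Each such term of $D$ is at most $n$, the number of columns. The other terms add up to at most $n\sqrt n$.
\end{proof}

Algorithm~\ref{alg:pre} makes one pass over the columns at each node, which gives the next theorem. The bookkeeping is in Appendix~\ref{sec:proofs}.

\begin{theorem}\label{th:pre}
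The index of an $n\times n$ ternary matrix occupies $O(n^2/\log n)$ words and can be built deterministically in $O(n^2)$ time.
\end{theorem}

\section{Inference Time: Vector-to-Matrix Multiplication}\label{sec:inference}

\subsection{\texorpdfstring{\sps}{SPS}}

Algorithm~\ref{alg:sps} evaluates~\eqref{eq:tree}, keeping one value $X_t[c]$ for each name $c$. It reads the index and does not need $A$.

\begin{algorithm}[ht]
\caption{\texttt{SPS}$(\vec v)$ (Inference Time)}\label{alg:sps}
\begin{algorithmic}[1]
\STATE $(X_{n+i}[-1],X_{n+i}[0],X_{n+i}[1])\gets(-\vec v[i],\,0,\,\vec v[i])$ for $0\le i<n$
\FOR{$t=n-1,\dots,1$}
  \STATE $X_t[c]\gets X_{2t}[a]+X_{2t+1}[b]$ for $1\le c\le d_t$, where $(a,b)=P_t[c]$
\ENDFOR
\STATE \textbf{return} $\bigl(X_1[C_1[j]]\bigr)_{0\le j<n}$
\end{algorithmic}
\end{algorithm}

For instance, take $\vec v=(5,2,7,1)$ in Example~\ref{ex:index}. Then $X_3=(1,8)$, $X_2=(3,2)$, and $X_1=(4,11,10)$, and the output is $(4,11,10,4)=\vec v\cdot A$. In general, substituting~\eqref{eq:names} into Line~3 gives the following (see Appendix~\ref{sec:proofs}).

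\begin{lemma}\label{lem:correct}
$X_t[C_t[j]]=\vec z_t[j]$ for every node $t$ and column $j$.
\end{lemma}

\subsubsection{Complexity Analysis}

By Lemma~\ref{lem:correct}, the output is $\vec z_1=\vec v\cdot A$. The algorithm spends constant time and space on each of the $D$ pairs, and $O(n)$ on everything else. Lemma~\ref{lem:count} and Theorem~\ref{th:pre} therefore give the main result.

\begin{theorem}\label{th:main}
After $O(n^2)$ preprocessing, \sps solves Problem~\ref{prob:main} in $O(n^2/\log n)$ time per vector, using $O(n^2/\log n)$ words. Both phases are deterministic, and the bounds hold in the worst case.
\end{theorem}

\section{Conclusion}

The logarithmic speedup for binary and ternary weights is already present in the standard algorithm. With pairwise summation, node $t$ performs at most $\min\{n,9^{n/t}\}$ different additions. Recording them once and replaying them for each input gives $O(n^2/\log n)$ time and space.

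\appendix
\section*{APPENDIX}

\section{Related Work}\label{sec:related}

The strip argument goes back to \citet{lupanov1956} and \citet{arlazarov1970}; see also \citet{jukna2013}. For Problem~\ref{prob:main} it runs as follows. Choose $k=\lceil\frac12\log_3 n\rceil$, cut the rows into strips of height at most $k$, and encode each column of each strip as an integer in base $3$. Given $\vec v$, first tabulate, for every strip, the inner products of the corresponding part of $\vec v$ with all ternary patterns. Then assemble each output from one table entry per strip. The cost is $O(\frac nk(k3^k+n))$. Lookup-table accelerators for ternary models use the same two phases \citep{geens2026}. In contrast, \sps has neither strips nor a separate table-building phase.

The Mailman algorithm \citep{liberty2009} uses the transposed scheme. It collects the inputs by pattern and then applies the matrix of all patterns recursively. \rsrp \citep{dea2024} has the same two stages, with the first implemented by sorting and segmenting the rows of two binary matrices. \citet{rsrcore2026} develop optimized kernels for this approach. Over a finite semiring, \citet{williams2007} saves a second logarithmic factor with more preprocessing, but that result does not cover real vectors.

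The ideas closest to our proof come from compilers and compression. Definition~\ref{def:names} is common subexpression elimination \citep{ershov1958}, implemented with the pair naming of \citet{kmr1972}. \citet{tridgell2019} search heuristically for common subexpressions in the adder trees of ternary networks, whereas we fix one tree and prove a worst-case bound. Sharing equal halves recursively is the bisection method of \citet{kieffer2000}, and \citet{ganardi2017} bound the number of distinct subtrees of a general balanced tree. Lemma~\ref{lem:count} is an estimate of the same kind for $n$ trees of a common shape, shortened by the heap numbering. Finally, Algorithm~\ref{alg:sps} is an instance of multiplying by a grammar-compressed matrix one rule at a time \citep{ferragina2022}. That work builds its grammar with the RePair compressor, while ours is read off the summation tree.

\section{Proofs}\label{sec:proofs}

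\noindent\textbf{Theorem~\ref{th:pre}.}
\emph{The index of an $n\times n$ ternary matrix occupies $O(n^2/\log n)$ words and can be built deterministically in $O(n^2)$ time.}

\begin{proof}
\emph{Time.} Line~1 of Algorithm~\ref{alg:pre} takes $O(n^2)$ time, and each of the $n-1$ internal nodes takes $O(n)$. During the pass for node $t$, the entry $H[p]$ is the position of $p$ in $P_t$, or $0$ if $p$ is absent. Hence no pair is listed twice and~\eqref{eq:names} holds.

\emph{Space.} The index consists of $D$ pairs, $n-1$ list lengths, and the $n$ entries of $C_1$. All these integers lie between $-1$ and $n$, and $D=O(n^2/\log n)$ by Lemma~\ref{lem:count}.
\end{proof}

\noindent\textbf{Lemma~\ref{lem:correct}.}
\emph{$X_t[C_t[j]]=\vec z_t[j]$ for every node $t$ and column $j$.}

\begin{proof}
At the leaf $n+i$, both sides equal $\vec v[i]A[i,j]$. For $t<n$, Equation~\eqref{eq:names}, Line~3 of Algorithm~\ref{alg:sps}, and downward induction give
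\[
X_t[C_t[j]]=X_{2t}[C_{2t}[j]]+X_{2t+1}[C_{2t+1}[j]]=\vec z_{2t}[j]+\vec z_{2t+1}[j]=\vec z_t[j].\qedhere
\]
\end{proof}

\section{Discussion}\label{sec:discuss}

Nothing in this appendix is needed for Theorem~\ref{th:main}.

\subsection{Advantages}

\begin{itemize}[leftmargin=*,itemsep=0pt]
\item Compared with \rsrp, the proof needs no reduction to binary matrices, no permutations, no segmentation lists, and no fast routine for the matrix of all patterns.
\item Compared with the strip argument and the Mailman algorithm, it needs no partition into blocks, no block size, and no encoding or enumeration of patterns. One recurrence replaces two phases, and that recurrence is the definition of the product with its parentheses written out.
\item The induction step of Lemma~\ref{lem:correct} uses no property of addition, not even associativity. For finite floating-point inputs, \sps therefore returns the same values as the pairwise summation~\eqref{eq:tree}.
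\end{itemize}

\subsection{Limitations}

\begin{itemize}[leftmargin=*,itemsep=0pt]
\item The strip argument already fits in a paragraph. Our gain over it is a construction with fewer parts, and we do not claim a shorter text. Both proofs rest on the scarcity of short ternary patterns, and the split at $\sqrt n$ in Lemma~\ref{lem:count} is what remains of the block size.
\item We report no experiments and claim no practical speedup. The index stores two names per addition, and Algorithm~\ref{alg:pre} uses $O(n^2)$ words of temporary memory.
\item As with \rsrp, the space saving is measured in words. Any exact representation needs $n^2\log_2 3$ bits in the worst case, up to rounding.
\end{itemize}

\subsection{Generalization}

\paragraph{Other shapes and alphabets.}
Let $A\in E^{n\times m}$, where $n,m\ge2$ and $E\subset\mathbb R$ is a fixed set of $q\ge2$ values. We now allow multiplication by elements of $E$. The proof of Lemma~\ref{lem:count} gives $d_t\le\min\{m,q^{2n/t}\}$ at the internal nodes, and hence $D\le4nm/\log_q m+n\sqrt m$. A product thus takes $O(nm/\log m+m)$ time. Finding the distinct pairs by a two-pass bucket sort, in place of the array $H$, makes the preprocessing time $O(nm)$.

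If $n>m$, we can instead index $A^{\top}$ and run the tree from the root down, which is the usual transposition principle. Let $Y_t[c]$ be the sum of $\vec v[i]$ over all $i$ with $C_t[i]=c$. We compute $Y_1$ directly and set the other arrays to zero. For $t=1,\dots,m-1$ and each $P_t[c]=(a,b)$, we add $Y_t[c]$ to both $Y_{2t}[a]$ and $Y_{2t+1}[b]$. This is correct because, by~\eqref{eq:names}, the name of $i$ at a node determines its names at the children. At the leaves, $(\vec v\cdot A)[j]=\sum_{a\in E}a\,Y_{m+j}[a]$. The better of the two orientations takes $O(nm/\log\max\{n,m\}+n+m)$ time.

\paragraph{Structured matrices.}
Since \sps has no block size, it benefits from structure in $A$ without being told about it.

\begin{proposition}
Fix $\gamma>0$ and $\rho>1$. Suppose that, for every $s\ge1$, each $s\times n$ submatrix of the $n\times n$ ternary matrix $A$ has at most $\gamma s^\rho$ distinct columns. Then Algorithm~\ref{alg:sps} takes $O(n^{2-1/\rho})$ time.
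\end{proposition}

\begin{proof}
By downward induction, the subtree of node $t$ has at most $2n/t$ leaves, and columns that agree on the corresponding rows have the same name at $t$. Hence $d_t\le\gamma(2n/t)^\rho$ for $t<n$. With $T=\lceil n^{1-1/\rho}\rceil$,
\[
D\le nT+\gamma(2n)^\rho\sum_{t>T}t^{-\rho}
\le nT+\frac{\gamma(2n)^\rho\,T^{1-\rho}}{\rho-1}
=O(n^{2-1/\rho}).\qedhere
\]
\end{proof}

By the Sauer--Shelah lemma, the hypothesis holds for binary matrices whose columns form a set system of VC-dimension $\rho\ge2$. The exponent in that case is known: \citet{anand2025} obtain $\widetilde O(n^{2-1/\rho})$ time through spanning trees of low crossing number and randomized preprocessing, and their result also tolerates corrupted entries.

\end{document}
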